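\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kq}{\tilde{\mathcal{K}}_T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\DQEDMD}{\texttt{DQ-EDMD}}

\newtheorem{thm}{Theorem}
\newtheorem{pr}{Proposition}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{On the Large Data Limit of Dither Quantized Extended Dynamic
Mode Decomposition: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended Dynamic Mode Decomposition (EDMD) fits a matrix approximation of
the Koopman operator to trajectory data. A theorem of Maity and Goswami
states that, under dither quantization with resolution $\epsilon<1$, the
fitted matrix converges almost surely to the solution of a regularized
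EDMD problem whose regularization matrices are $O(\epsilon^2)$. This
letter gives a short proof for a compact state space, a real-analytic
dictionary, a non-saturating quantizer, and a trajectory that has time
averages. The regularization matrices are read off from the biases of two
moment matrices, so that one Taylor remainder bound replaces an infinite
expansion. The existence of time averages is implicit in the original
proof. Without it, we show that the estimate either satisfies the same
conclusion or diverges almost surely, and we give an example of
divergence.
\end{abstract}

\begin{IEEEkeywords}
Koopman operator, EDMD, dither quantization, regularization.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{odels} of unknown dynamics must often be identified from
measurements that were stored or transmitted with few bits. For Extended
Dynamic Mode Decomposition (EDMD) \cite{Williams}, which approximates the
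Koopman operator \cite{Koopman} by least squares, the resulting error
need not disappear as more data are collected. It is therefore natural to
ask what the estimate converges to.

Maity, Goswami, and Narayanan \cite{MGN} studied this question for Dynamic
Mode Decomposition (DMD) under \emph{dither quantization} \cite{Gray}, and
found that the limit solves a ridge-regularized problem. The main theorem
of Maity and Goswami \cite[Theorem~1]{MG} extends the result to nonlinear
dictionaries. Its proof expands the residual in an infinite Taylor series,
interchanges the series with the large data limit, applies a law of large
numbers at every order, and sums the outcomes to build the regularizer.

In this letter, we prove that theorem without the series. Up to a
constant, the EDMD cost depends on the data only through two moment
matrices. If the regularizer is \emph{defined} through their biases, then
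the regularized cost equals the expected quantized cost, again up to a
constant. Three short checks remain: the biases are $O(\epsilon^2)$, the
fluctuations vanish, and the expected Gram matrix stays invertible. The
last check justifies the passage from costs to minimizers, which is left
implicit in \cite{MG}.

As in \cite{MG}, the state space is compact, the dictionary is analytic,
and the quantizer does not saturate. The proof in \cite{MG} also takes for
granted that time averages along the trajectory converge. Some such
condition is needed, since the estimate can otherwise diverge. Our proof
gives convergence when time averages exist, and gives the conclusion of
the theorem in every other case where the estimate converges.

The ingredients are familiar. Convergence of the moment matrices is the
usual route to the large data limit of noiseless EDMD
\cite{Williams,Korda}. Noise-induced bias has been traced to these
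matrices for DMD in \cite{Dawson}, and for independent samples with
additive errors in the dictionary values in \cite{Llamazares}. The
second-order Taylor argument linking input noise to regularization appears
in \cite{Bishop}, and \cite{Grandvalet} treats the expected cost under
Gaussian noise exactly, as a smoothing. Our contribution is to combine
these ideas into a short and complete proof of the theorem of \cite{MG}.

Section~\ref{sec:background} recalls EDMD and dithering, and
Section~\ref{sec:problem} poses the question. Section~\ref{sec:main}
states the theorem, whose proof occupies the Appendix.
Section~\ref{sec:example} contains the divergent example, and
Section~\ref{sec:conclusions} concludes.

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean and Frobenius
norms, $X^\top$ for the transpose, and $X^\dagger$ for the Moore--Penrose
inverse. For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive
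semidefinite. Expectations $\E$ and almost sure (a.s.) statements refer to
the dither.

\section{Background}\label{sec:background}

\subsection{Koopman Operator and EDMD}
Fix a trajectory $x_{t+1}=f(x_t)$, $t\ge0$, in a compact set
$\M\subset\R^n$. The Koopman operator sends an observable $g$ to
$g\circ f$. EDMD approximates it using a dictionary
$\varphi=[\varphi^1,\dots,\varphi^N]^\top:\R^n\to\R^N$ and the matrices
\[
\Phi=[\varphi(x_0)\,\cdots\,\varphi(x_{T-1})],\quad
\Phi'=[\varphi(x_1)\,\cdots\,\varphi(x_T)].
\]
It minimizes, over $A\in\R^{N\times N}$, the cost
\begin{align}
J_T(A)&=\tfrac1T\|\Phi'-A\Phi\|^2\nonumber\\
&=c_T-2\tr(AH_T)+\tr(A^\top AG_T),\label{eq:cost}
\end{align}
where $c_T=\frac1T\|\Phi'\|^2$ and the \emph{moment matrices} are
\[
G_T=\tfrac1T\Phi\Phi^\top,\qquad H_T=\tfrac1T\Phi\Phi'^\top.
\]
The minimum-norm minimizer is $H_T^\top G_T^\dagger$. DMD is the case
$\varphi(x)=x$.

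\subsection{Dither Quantization}
Within its range, the mid-point quantizer of resolution $\epsilon>0$ is
\[
\Q(u)=u_{\min}+\epsilon\Big(\Big\lfloor\frac{u-u_{\min}}{\epsilon}
\Big\rfloor+\frac12\Big).
\]
It acts on vectors componentwise. The decoded state is
$\tilde x_t=\Q(x_t+w_t)-w_t$, where the dither vectors $w_t$ are i.i.d.\
and uniform on $[-\frac\epsilon2,\frac\epsilon2]^n$. Throughout, the
quantizer does not saturate, that is, $x_t+w_t$ stays within its range.

The errors $e_t=\tilde x_t-x_t$ are then also i.i.d.\ and uniform on
$[-\frac\epsilon2,\frac\epsilon2]^n$ \cite{Gray}. Indeed, the $j$-th
component of $e_t$ is $\epsilon(\frac12-s)$, where $s$ is the fractional
part of $(x_t^j+w_t^j-u_{\min})/\epsilon$. This $s$ is uniform on $[0,1)$
and depends on the dither only through $w_t^j$. In particular,
\begin{equation}\label{eq:moments}
\E e_t=0,\qquad \E e_te_t^\top=\tfrac{\epsilon^2}{12}I.
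\end{equation}

\section{Problem Statement}\label{sec:problem}
A bar marks a quantity computed from $\tilde x_t$ in place of $x_t$, as in
$\bar J_T$, $\bar c_T$, $\bar G_T$, and $\bar H_T$. Following \cite{MG},
we call the minimization of $\bar J_T$ the \DQEDMD\ problem. Its
minimum-norm solution is the random matrix
\begin{equation}\label{eq:estimate}
\Kq=\bar H_T^\top\bar G_T^\dagger .
\end{equation}
The task is to describe the limit of $\Kq$ as $T\to\infty$, for fixed
$\epsilon$, in terms of the unquantized cost $J_T$.

\section{EDMD with Quantized Data}\label{sec:main}

\subsection{Large Data Regime}
Define the deterministic matrices
\begin{equation}\label{eq:bias}
\beta_T=-2(\E\bar H_T-H_T),\qquad \Gamma_T=\E\bar G_T-G_T .
\end{equation}
We use one condition on the dictionary and one on the trajectory.

\begin{asm}\label{as:analytic}
Each $\varphi^i$ is real analytic on $\R^n$.
\end{asm}

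\begin{asm}\label{as:averages}
For every continuous $F:\M\times\M\to\R$, the average
$\frac1T\sum_{t=0}^{T-1}F(x_t,x_{t+1})$ converges as $T\to\infty$.
\end{asm}

Assumption~\ref{as:analytic} follows from the hypothesis in \cite{MG} that
the residuals $r_A(y,x)=\|\varphi(y)-A\varphi(x)\|^2$ are given by
absolutely convergent Taylor series. To see this, let the only nonzero
entry of $A$ be $A_{ii}=1$. Then $r_{-A}-r_A=4\varphi^i(y)\varphi^i(x)$,
and unless $\varphi^i\equiv0$ we may fix $y$ with $\varphi^i(y)\ne0$. The
other two hypotheses listed in \cite{MG}, bounds on the residual and on
the gradients of the dictionary, need not be imposed.

Assumption~\ref{as:averages} guarantees the limits of time averages that
are written throughout the proof in \cite{MG}. It holds, for example, on
trajectories that approach a periodic orbit. By Birkhoff's theorem, it
also holds for almost every $x_0$ under any invariant probability measure.

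\begin{thm}[cf.\ {\cite[Theorem~1]{MG}}]\label{thm:main}
Let Assumption~\ref{as:analytic} hold and let $0<\epsilon<1$.

\textup{(a)} Under Assumption~\ref{as:averages}, the limits
$\beta(\epsilon)=\lim_T\beta_T$ and $\Gamma(\epsilon)=\lim_T\Gamma_T$
exist, and $\Kq$ converges a.s.\ to the minimum-norm solution of
\begin{multline}\label{eq:regularized}
\min_{A\in\R^{N\times N}}\ \limsup_{T\to\infty}\frac1T\|\Phi'-A\Phi\|^2\\
+\tr(A\beta(\epsilon))+\tr(A^\top A\Gamma(\epsilon)).
\end{multline}

\textup{(b)} Without Assumption~\ref{as:averages}, either $\Kq$ a.s.\ has
no limit, or it converges a.s.\ to the minimum-norm solution of
\eqref{eq:regularized} for some limit point
$(\beta(\epsilon),\Gamma(\epsilon))$ of $(\beta_T,\Gamma_T)$.

In both parts, $\|\beta(\epsilon)\|,\|\Gamma(\epsilon)\|\le C\epsilon^2$,
where $C$ depends only on $\varphi$ and $\M$. The solution is unique if
$\varphi^1,\dots,\varphi^N$ are linearly independent on $\R^n$.
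\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

By part (b), the conclusion of \cite[Theorem~1]{MG} holds under any
condition on the trajectory that makes $\Kq$ converge. No rank condition
on the unquantized data is required.

\begin{rem}
Beyond two continuous derivatives, analyticity serves only to bound
$\E\bar G_T$ from below (Step~3 of the proof). Part (a) therefore also
holds for a dictionary that is merely $C^2$ near
$\M+[-\frac12,\frac12]^n$, provided \eqref{eq:regularized} has a unique
solution. Uniqueness forces $\lim_T\E\bar G_T$ to be positive definite,
which supplies the bound for large $T$.
\end{rem}

\subsection{Regularized \DQEDMD}
It is proposed in \cite{MG} to undo the effect of quantization by
subtracting the regularizer from the quantized cost. The limit behind this
proposal and the DMD formula of \cite{MGN} both follow from
\eqref{eq:bias}.

\begin{pr}\label{pr:cost}
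Let Assumptions~\ref{as:analytic} and~\ref{as:averages} hold and let
$0<\epsilon<1$. Almost surely, for every $A$,
\begin{multline}\label{eq:costlimit}
\bar J_T(A)-\tr(A\beta(\epsilon))-\tr(A^\top A\Gamma(\epsilon))\\
\longrightarrow\ \lim_{T\to\infty}J_T(A)+\tr\Gamma(\epsilon).
\end{multline}
For DMD, $\beta_T=0$ and $\Gamma_T=\frac{\epsilon^2}{12}I$ for all $T$,
with or without Assumption~\ref{as:averages}.
\end{pr}

\begin{proof}
By \eqref{eq:lln} in the Appendix, $\bar G_T-G_T\to\Gamma(\epsilon)$ and
$\bar H_T-H_T\to-\beta(\epsilon)/2$ a.s. Moreover, $c_T=\tr G_T+O(1/T)$
and $\bar c_T=\tr\bar G_T+O(1/T)$. Substitution in \eqref{eq:cost} gives
\eqref{eq:costlimit}. For DMD, independence and \eqref{eq:moments} give
$\E\tilde x_t\tilde x_{t+1}^\top=x_tx_{t+1}^\top$ and
$\E\tilde x_t\tilde x_t^\top=x_tx_t^\top+\frac{\epsilon^2}{12}I$.
\end{proof}

The limit of $\bar J_T-J_T$ determines the regularizer as a function of
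$A$. Thus \eqref{eq:bias} yields the same regularizer that the series in
\cite{MG} is constructed to represent.

\section{Example}\label{sec:example}
We show that divergence in Theorem~\ref{thm:main}(b) can occur. Consider
\[
\M=[-1,1],\qquad f(x)=2x^2-1,\qquad \varphi(x)=x .
\]
The residual is a polynomial, bounded on $\M\times\M$, and
$\varphi$ has constant gradient. Hence all three hypotheses listed in
\cite{MG} hold.

If $x_0=\cos(2\pi\theta)$, then $x_t=\cos(2\pi2^t\theta)$. Build the binary
expansion of $\theta\in(0,1)$ from consecutive blocks, the $k$-th of
length $2\cdot k!$, equal to $00\cdots00$ for odd $k$ and to
$01\cdots01$ for even $k$. Put $p_k=1$ for odd $k$ and $p_k=-\frac12$ for
even $k$. Suppose digit $t+1$ is the $m$-th from the end of block $k$.
Then the fractional part of $2^t\theta$ is within $2^{-m}$ of $0$ for odd
$k$, and of $\frac13$ or $\frac23$ for even $k$. In either case,
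$|x_t-p_k|\le2\pi2^{-m}$.

Let $T_k$ be the total length of the first $k$ blocks. These errors sum to
at most $2\pi$ over block $k$, and $T_{k-1}/T_k\to0$. Hence
$G_{T_k}-p_k^2\to0$ and $H_{T_k}-p_k^2\to0$. By \eqref{eq:lln} and the DMD
formula in Proposition~\ref{pr:cost},
\[
\Kq-\frac{H_T}{G_T+\epsilon^2/12}\to0\quad\text{a.s.}
\]
So $\Kq$ a.s.\ has the two distinct limit points $(1+\epsilon^2/12)^{-1}$
and $(1+\epsilon^2/3)^{-1}$.

\section{Conclusions}\label{sec:conclusions}
The regularizer created by dither quantization comes from the biases of
the two EDMD moment matrices. For analytic dictionaries on a compact state
space and a non-saturating quantizer, this observation gives a short proof
of the large data theorem of \cite{MG}. The proof covers all trajectories
with time averages, and every other trajectory on which the quantized
estimate converges.

\begin{thebibliography}{11}
\bibitem{Williams}
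M.~O. Williams, I.~G. Kevrekidis, and C.~W. Rowley, ``A data-driven
approximation of the Koopman operator: Extending dynamic mode
decomposition,'' \emph{J. Nonlinear Sci.}, vol.~25, pp.~1307--1346, 2015.

\bibitem{Koopman}
B.~O. Koopman, ``Hamiltonian systems and transformation in Hilbert
space,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~17, pp.~315--318, 1931.

\bibitem{MGN}
D.~Maity, D.~Goswami, and S.~Narayanan, ``On the effect of quantization on
dynamic mode decomposition,'' arXiv preprint, 2024.

\bibitem{Gray}
R.~M. Gray and T.~G. Stockham, ``Dithered quantizers,'' \emph{IEEE Trans.
Inf. Theory}, vol.~39, pp.~805--812, 1993.

\bibitem{MG}
D.~Maity and D.~Goswami, ``On the effect of quantization on extended
dynamic mode decomposition,'' arXiv:2410.02803, 2024.

\bibitem{Korda}
M.~Korda and I.~Mezi\'c, ``On convergence of extended dynamic mode
decomposition to the Koopman operator,'' \emph{J. Nonlinear Sci.},
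vol.~28, pp.~687--710, 2018.

\bibitem{Dawson}
S.~T.~M. Dawson, M.~S. Hemati, M.~O. Williams, and C.~W. Rowley,
``Characterizing and correcting for the effect of sensor noise in the
dynamic mode decomposition,'' \emph{Exp. Fluids}, vol.~57, art.~42, 2016.

\bibitem{Llamazares}
L.~Llamazares-Elias, S.~Llamazares-Elias, J.~Latz, and S.~Klus,
``Data-driven approximation of Koopman operators and generators:
Convergence rates and error bounds,'' arXiv:2405.00539, 2024.

\bibitem{Bishop}
C.~M. Bishop, ``Training with noise is equivalent to Tikhonov
regularization,'' \emph{Neural Comput.}, vol.~7, pp.~108--116, 1995.

\bibitem{Grandvalet}
Y.~Grandvalet, S.~Canu, and S.~Boucheron, ``Noise injection: Theoretical
prospects,'' \emph{Neural Comput.}, vol.~9, pp.~1093--1108, 1997.

\bibitem{Feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its
Applications}, vol.~II, 2nd~ed. Wiley, 1971.
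\end{thebibliography}

\appendix[Proof of Theorem~\ref{thm:main}]
Let $z_t=(x_t,x_{t+1})$ and $\eta_t=(e_t,e_{t+1})$. Each entry of $G_T$ or
$H_T$ has the form $\frac1T\sum_{t<T}F(z_t)$, where $F(x,y)$ is
$\varphi^i(x)\varphi^j(x)$ or $\varphi^i(x)\varphi^j(y)$. The matching
entry of $\bar G_T$ or $\bar H_T$ is $\frac1T\sum_{t<T}F(z_t+\eta_t)$. Let
$\kappa$ bound these finitely many functions $F$, and the norms of their
Hessians, on the compact set $(\M+[-\frac12,\frac12]^n)^2$. This set
contains every segment from $z_t$ to $z_t+\eta_t$. Until the last
paragraph, suppose that the dictionary is linearly independent.

\smallskip
\textit{Step 1: Bias.} Since $\E\eta_t=0$, the linear term in Taylor's
formula has mean zero, and
\[
|\E F(z_t+\eta_t)-F(z_t)|\le\tfrac\kappa2\,\E\|\eta_t\|^2
=\tfrac{\kappa n}{12}\,\epsilon^2 .
\]
Averaging over $t$ gives $\|\beta_T\|,\|\Gamma_T\|\le C\epsilon^2$ with
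$C=\kappa nN/6$. Every limit point obeys the same bound.

\smallskip
\textit{Step 2: Fluctuation.} By Kolmogorov's strong law \cite{Feller},
averages of independent, centered, uniformly bounded random variables tend
to zero a.s. The variables $F(z_t+\eta_t)-\E F(z_t+\eta_t)$ form such a
sequence along even $t$, and also along odd $t$. Therefore
\begin{equation}\label{eq:lln}
\bar G_T-\E\bar G_T\to0,\qquad \bar H_T-\E\bar H_T\to0\qquad\text{a.s.}
\end{equation}

\smallskip
\textit{Step 3: Invertibility.} The function
$(x,v)\mapsto\E[(v^\top\varphi(x+e_0))^2]$ is continuous on the compact
set $\M\times\{\|v\|=1\}$. It is positive, because the nonzero analytic
function $v^\top\varphi$ cannot vanish on a cube. Let
$\lambda=\lambda(\epsilon)>0$ be its minimum. Then
$\E\bar G_T\succeq\lambda I$ for every $T$.

\smallskip
\textit{Step 4: Minimizers.} Put
$\K_T=(\E\bar H_T)^\top(\E\bar G_T)^{-1}$. The map
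$(G,H)\mapsto H^\top G^{-1}$ is uniformly continuous on bounded subsets of
$\{G\succeq\frac\lambda2I\}$, so Steps 2 and 3 give $\Kq-\K_T\to0$ a.s.
Under Assumption~\ref{as:averages}, applied to $F$ and to
$z\mapsto\E F(z+\eta_0)$, the sequences $\beta_T$, $\Gamma_T$, and $\K_T$
converge. In general, if $\K_T$ has no limit, then a.s.\ neither has
$\Kq$. For both (a) and (b), it thus suffices to suppose that
$\K_T\to\K$ and to show that $\K$ solves \eqref{eq:regularized}.

By \eqref{eq:cost} and \eqref{eq:bias},
\begin{align*}
L_T(A)&:=J_T(A)+\tr(A\beta_T)+\tr(A^\top A\Gamma_T)\\
&\phantom{:}=c_T-2\tr(A\,\E\bar H_T)+\tr(A^\top A\,\E\bar G_T).
\end{align*}
Completing the square and using Step 3, we obtain
\begin{equation}\label{eq:square}
L_T(A)\ge L_T(\K_T)+\lambda\|A-\K_T\|^2 .
\end{equation}
Choose a subsequence along which $J_T(\K)$ tends to its upper limit and
the bounded pair $(\beta_T,\Gamma_T)$ converges. Call its limit
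$(\beta(\epsilon),\Gamma(\epsilon))$, and let $L$ be the resulting
objective in \eqref{eq:regularized}. Along this subsequence,
$\limsup L_T(A)\le L(A)$ for every $A$. Also $L_T(\K_T)\to L(\K)$, because
$\K_T\to\K$ and the coefficients of $L_T$ are bounded. Hence
\eqref{eq:square} yields
\[
L(A)\ge L(\K)+\lambda\|A-\K\|^2 ,
\]
and $\K$ is the unique solution of \eqref{eq:regularized}.

\smallskip
Finally, for a linearly dependent dictionary, let $P$ be the orthogonal
projector onto $V=\operatorname{span}\varphi(\R^n)$. Every moment matrix
$X$ satisfies $X=PXP$, and Step 3 with $v\in V$ gives
$\E\bar G_T\succeq\lambda P$. Step 4 then applies with inverses taken on
$V$, which are the Moore--Penrose inverses. It gives $\K=\K P$ and
$L(A)\ge L(\K)+\lambda\|AP-\K\|^2$. So $\K$ is a solution, and any other
solution $A$ has $AP=\K$ and therefore larger norm. \hfill$\blacksquare$

\end{document}
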